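# Minimax Regret of Non-Stationary MDP with Look-ahead Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control of a non-stationary Markov Decision Process (MDP) from imperfect forecasts of its next $k$ stages. Zhang, Nakahira and Qu (2025) bounded the dynamic regret of replanning at every step under a mixing assumption. We give an algorithm that divides their entire bound, including the forecast-error terms, by a factor of order $\min\{k+1,\tau\}$, where $\tau$ is the mixing time. We also prove that no algorithm does better. Both statements hold up to absolute constants for every contraction coefficient $\gamma\in[1/2,1]$ and every non-decreasing error profile, and up to a fixed power of $\gamma$ for smaller $\gamma$. The case $\gamma=1$ requires no mixing: with exact forecasts and diameter $D$, the minimax regret is $\Theta(T\min\{1,D/(k+1)\})$. The algorithm is deterministic and knows neither the mixing parameters nor the accuracy of the forecasts.

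## 1 Introduction

Operators of charging stations and server pools face prices and loads that keep changing, and they usually have forecasts of both. These forecasts cover a limited window, lose accuracy with distance, and are revised at every step. The operator must therefore decide how far ahead to plan and when a revision justifies a change of plan.

Zhang et al. (2025) model this problem as a non-stationary MDP with $k$-step forecasts of rewards and transitions. Their algorithm, MPDP, solves the forecast problem at each step and executes the first action. Suppose that every $J$ stages contract the span semi-norm by a factor $\gamma<1$. Their main theorem then gives regret $TD\gamma^{\lfloor k/J\rfloor}$, plus $T$ times a discounted **sum** of the forecast errors. They give no matching lower bound, and the guarantee weakens as the mixing time $\tau=J/(1-\gamma)$ grows. For example, a uniform reward error $\epsilon$ costs $T\epsilon\tau$ when the window is long. What is the smallest regret that forecasts of a given length and accuracy allow, and can it be reached without knowing that accuracy?

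**Contribution:** We propose Lazy Predictive Dynamic Programming (LPDP). For $\gamma\ge1/2$, its regret is at most a constant times the earlier bound divided by $\min\{k+1,\tau\}$. The discounted sum of errors thus becomes a discounted **average**, and $\gamma=1$ is allowed. Given only $D$, LPDP also competes with the best shorter window (Theorem 4.1). A matching lower bound holds for all algorithms, jointly in the window, mixing time, diameter, reward errors and transition errors (Theorem 4.2). A new algorithm is necessary, since MPDP can be worse by a factor of order $\tau$ for every choice of its window (Proposition 4.4).

The main tool is an upper bound on regret that the learner can compute from successive forecasts, apart from the error in the current stage. LPDP keeps its plan until this quantity exhausts a budget. It tunes the budget online, with no additive cost in regret.

### 1.1 Related Works

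**Non-stationary MDP with look-ahead.** Alden and Smith (1992) bound the error of rolling horizon policies with exact data through a Doeblin coefficient. The closest work is Zhang et al. (2025). We use their model, and Lemma 5.2 is a version of their contraction argument. Musavi and Ornik (2026) and Musavi et al. (2026) carry that analysis over to intermittent updates and their scheduling. Merlis (2026) and Lu et al. (2026) study block policies when the look-ahead concerns realized transitions. Lu et al. prove tight horizon and error terms in a stationary discounted model with calibrated predictions. In our setting the model itself changes arbitrarily, and forecast errors are adversarial.

**Model predictive control.** Committing to a plan is a known idea. It underlies the fixed and committed horizon methods for online convex optimization (Lin et al., 2012; Chen et al., 2016). Scherrer and Lesner (2012) gain an effective-horizon factor in discounted approximate value iteration by a related device. Cheng et al. (2026) reuse cached plans adaptively in control with learned models. Restricting the span of planned values is familiar from Bartlett and Tewari (2009), and our tuning rule is a variant of the doubling trick. Our contribution is the minimax rate for the present model and a replanning rule that attains it adaptively.

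## 2 Problem Formulation

The MDP has finite state and action spaces $\mathcal S,\mathcal A$, stages $t=0,\dots,T-1$, kernels $P_t$, and rewards $r_t(s,a)\in[0,1]$. Its optimal value and action-value functions are $V_t^*$ and $Q_t^*$, with $V_T^*=0$. The dynamic regret of an algorithm is
$$\mathcal R(\mathrm{ALG})=V_0^*(s_0)-\mathbb E\sum_{t<T}r_t(s_t,a_t)=\mathbb E\sum_{t<T}\big[V_t^*(s_t)-Q_t^*(s_t,a_t)\big].\tag{1}$$

Fix $0\le k<T$. Before acting at time $t$, the learner observes $s_t$ and forecasts $\hat r_{t+\ell|t}\in[0,1]$ and $\hat P_{t+\ell|t}$ for $0\le\ell\le k$. The forecasts may depend on the history. We append stages $t\ge T$ that pay nothing, lead to one fixed state, and are forecast exactly.

**Assumption 1 (prediction error).** There are non-decreasing sequences $\epsilon_\ell,\delta_\ell\in[0,1]$ such that, for all $t,\ell,s,a$,
$$|\hat r_{t+\ell|t}(s,a)-r_{t+\ell}(s,a)|\le\epsilon_\ell,\qquad \|\hat P_{t+\ell|t}(\cdot|s,a)-P_{t+\ell}(\cdot|s,a)\|_{\rm TV}\le\delta_\ell .$$

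Here $\|\cdot\|_{\rm TV}$ is half the $\ell_1$ norm. Any error bounds can be made non-decreasing by taking running maxima.

## 3 Preliminary

### 3.1 Span Semi-norm and Mixing

For a function $v$ on $\mathcal S$ or $\mathcal S\times\mathcal A$, let $\operatorname{sp}(v)=\max v-\min v$. We use two standard facts (Puterman, 1994). Bellman operators are non-expansive in span, and $|\nu v-\nu'v|\le\|\nu-\nu'\|_{\rm TV}\operatorname{sp}(v)$ for distributions $\nu,\nu'$.

Fix a policy $\pi^*$ that is greedy for $Q^*$. Let $P^\pi_{t,j}(\cdot|s)$ be the law of $s_{t+j}$ given $s_t=s$ under a Markov policy $\pi$.

**Assumption 2 (mixing).** For some integer $J\ge1$ and some $\gamma\in(0,1]$,
$$\|P^\pi_{t,J}(\cdot|s)-P^{\pi^*}_{t,J}(\cdot|s')\|_{\rm TV}\le\gamma\qquad\text{for all }t,\pi,s,s'.$$

For $\gamma<1$ this is the overlap assumption of Zhang et al. (2025), with $J$ counting the kernels in the product. **For $\gamma=1$ it always holds.** We put $\tau=J/(1-\gamma)$, with $\tau=\infty$ if $\gamma=1$. From $\ln\gamma\ge1-1/\gamma$ we get
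$$\gamma^{1/(1-\gamma)}\ge\gamma/\mathrm e\qquad(0<\gamma<1).\tag{2}$$

### 3.2 Diameter

**Assumption 3.** $\operatorname{sp}(V_t^*)\le D$ for all $t$, where $D\ge1$.

Zhang et al. define the diameter as the worst-case expected time needed, under a suitable policy, to reach a state that maximizes the current optimal value function. Their Proposition 3.3 shows that diameter at most $D$ implies Assumption 3. Our upper bounds use only Assumption 3, and our hard instances also have diameter at most $D$.

Assumption 2 with $\pi=\pi^*$ gives $\operatorname{sp}(V_t^*)\le J+\gamma\operatorname{sp}(V^*_{t+J})$, and so $\operatorname{sp}(V^*_t)\le\tau$. Nothing is lost by taking $D\le\tau$.

## 4 Main Results

### 4.1 Algorithm Design

LPDP has one parameter, a cap $B\in(0,\infty]$. At time $t$, for a length $n\in\{1,\dots,k+1\}$, consider the backward induction
$$U_{t+n}=0,\qquad Q_u=\hat r_{u|t}+\hat P_{u|t}U_{u+1},\qquad U_u(s)=\max_aQ_u(s,a)\qquad(t\le u<t+n).$$
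Call $n$ *admissible* if $\operatorname{sp}(U_u)\le B$ for all $t<u\le t+n$. The length $1$ is always admissible. Let $n_t$ be the largest admissible length. We call the resulting functions $(Q^t_u,U^t_u)_u$ *plan $t$*.

For $p\le t<p+n_p$, define
$$d(p,t)=\operatorname{sp}\big(\hat r_{t|t}+\hat P_{t|t}U^p_{t+1}-Q^p_t\big),\qquad c(p,t)=\sum_{u=p}^td(p,u)+\operatorname{sp}\big(U^p_{t+1}-U^t_{t+1}\big).$$
Set $c(p,t)=\infty$ for $t\ge p+n_p$. Thus $c(p,t)$ is the observed Bellman error of plan $p$ so far, plus the price of leaving it after stage $t$. Note that $c(t,t)=0$. The latest revision is measured by
$$x_t=\operatorname{sp}\big(U^{t-1}_t-U^t_t\big)\qquad(t\ge1).$$

The budget of a plan is the product of a rate $\lambda$ and a duration $\mu$. The allowed pairs $(\lambda,\mu)$ are $(0,1)$ and those with $\lambda\in\{2^i:i\in\mathbb Z\}$, $\mu\in\{1,2,4,\dots\}$ and $\mu\le k+1$. We order them lexicographically.

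**Algorithm 1: Lazy Predictive Dynamic Programming (LPDP)**

Start with $p=0$ and $(\lambda,\mu)=(0,1)$. For $t=0,\dots,T-1$:

1. Receive the forecasts and compute plan $t$.
2. If $c(p,t)>\lambda\mu$:
   - (a) if also $c(p,t-1)+x_t>2\lambda(t-p)$, replace $(\lambda,\mu)$ by the first later pair whose product is at least $x_t$;
   - (b) in either case, set $p=t$.
3. Play $a_t\in\arg\max_aQ^p_t(s_t,a)$.

Step 2(a) is well defined. If it fires with $\lambda=0$, then $c(p,t-1)=0$ and $x_t>0$, so every eligible rate is at least $x_t/(k+1)$. Each time step takes $O((k+1)^2|\mathcal S|^2|\mathcal A|)$ operations.

### 4.2 Regret Guarantee

Write $e_\ell=\epsilon_\ell+D\delta_\ell$ and $y_+=\max\{y,0\}$. For $0\le j\le k$, let
$$b_j=D\gamma^{\lfloor j/J\rfloor}+\sum_{\ell=0}^j\gamma^{\lfloor(\ell-1)_+/J\rfloor}e_\ell,\qquad h_j=\min\{j+1,\tau\}.$$
The bound in the main theorem of Zhang et al. (2025) is at least $Tb_k$. Below, $C$ denotes an absolute constant, which we have not optimized.

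**Theorem 4.1.** *Under Assumptions 1–3, LPDP with $B=4D$ satisfies*
$$\mathcal R(\mathrm{LPDP})\le CT\min_{0\le j\le k}\frac{b_j}{\max\{1,\gamma h_j\}}.\tag{3}$$
*If all $\delta_\ell=0$, then LPDP with $B=\infty$, which does not use $D$, satisfies the bound given by the term $j=k$.*

The next theorem shows that this rate is optimal. Define
$$\Phi=\min\Big\{1,\ \min_{0\le j\le k}\frac{b_j}{h_j}\Big\}.$$

**Theorem 4.2.** *Fix $k,J,\gamma$, non-decreasing error bounds, $1\le D\le\tau$, and $T\ge2(k+D+3)$. For every randomized algorithm, even one that knows all these parameters, there is an instance satisfying Assumptions 1–3 on which*
$$\mathcal R(\mathrm{ALG})\ge\gamma^6\,T\Phi/2000 .$$
*The instance has two actions, at most $2k+5$ states, and diameter at most $D$.*

**Corollary 4.3.** *In the setting of Theorem 4.2 with $\gamma\ge1/2$, the minimax regret is $\Theta(T\Phi)$, with absolute constants, and LPDP attains it.*

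The corollary follows from the two theorems and $\mathcal R\le T$. The table gives the order of the regret per step in three cases, with every entry capped at $1$.

| Setting | Zhang et al. (2025) | Minimax rate |
|---|---|---|
| Exact forecasts | $D\gamma^{\lfloor k/J\rfloor}$ | $D\gamma^{\lfloor k/J\rfloor}/h_k$ |
| Constant errors $\epsilon,\delta$ | $D\gamma^{\lfloor k/J\rfloor}+h_k(\epsilon+D\delta)$ | $D\gamma^{\lfloor k/J\rfloor}/h_k+\epsilon+D\delta$ |
| No mixing | no guarantee | $\min_{1\le n\le k+1}\frac1n\big(D+\sum_{\ell<n}e_\ell\big)$ |

Neither a sharper analysis of MPDP nor a better choice of its window can give these rates.

**Proposition 4.4.** *Let $J=1$, $1/2\le\gamma<1$, $D=\tau$, $\delta_\ell=0$, and $\epsilon_\ell=\epsilon\in(0,1/(4\tau)]$. Let $k\ge\tau\ln(1/\epsilon)$ and $T\ge2(k+D+3)$. Then LPDP has regret $O(T\epsilon)$. For every $j\le k$, MPDP with window $j$ has worst-case regret $\Omega(T\epsilon\tau)$.*

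The cap also has a purpose. The earlier proof uses a bound of $D$ on the span of the planned values (Zhang et al., 2025, proof of Proposition D.1). Under transition errors that bound can fail, and Counter-example E.1 shows that the regret bound stated there then fails too. Theorem 4.1 needs no such hypothesis. When one is available, a fixed replanning period already gives the gain with the earlier constants.

**Proposition 4.5.** *Under Assumptions 1–3, suppose that the length $k+1$ is always admissible for a finite cap $B$. Adopting a new plan every $m\le k+1$ steps gives regret at most*
$$\Big\lceil\frac Tm\Big\rceil\Big(D\gamma^{\lfloor(k+1-m)/J\rfloor}+2\sum_{\ell=0}^k\gamma^{\lfloor(\ell-m)_+/J\rfloor}(\epsilon_\ell+B\delta_\ell)\Big).$$

The earlier bound is the case $m=1$, $B=D$. Finally, if the kernel of the current stage is known, the cap can be learned as well.

**Proposition 4.6.** *Under Assumptions 1–3 with $\delta_0=0$, a variant of LPDP that knows none of $D,J,\gamma,\epsilon_\ell,\delta_\ell$ satisfies (3) up to an additive term $O\big((k+1)\log^2(k+2)\log(2T)\big)$.*

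## 5 Proof Outline

The proof of Theorem 4.1 has three steps. We first show that a plan stays accurate for many stages. We then bound regret by an observable cost, and finally show that the budget rule keeps this cost small. Complete proofs are in Appendices A–C, and the lower bounds are in Appendices D and E. Write $\eta_\ell=\epsilon_\ell+B\delta_\ell$, with $\infty\cdot0=0$.

**Step 1: Accuracy of a plan.** Let $N$ be the largest $n\in\{1,\dots,k+1\}$ such that $n=1$ or $\sum_{\ell<n}e_\ell\le D$. The cap never cuts a plan below this length.

**Lemma 5.1.** *If $B=4D$, then $n_t\ge N$ for all $t$.*

**Lemma 5.2.** *Fix $t$ and let $z_\ell=U^t_{t+\ell}-V^*_{t+\ell}$. For $0\le i\le n\le n_t$,*
$$\operatorname{sp}(z_i)\le\gamma^{\lfloor(n-i)/J\rfloor}\operatorname{sp}(z_n)+2\sum_{\ell=i}^{n-1}\gamma^{\lfloor(\ell-i)/J\rfloor}\eta_\ell .$$

**Step 2: An observable bound on regret.** Let $p_t$ be the plan used at time $t$, and set
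$$Y=\sum_{t=0}^{T-1}d(p_t,t)+\sum_{t=1}^{T-1}\operatorname{sp}\big(U^{p_t}_t-U^{p_{t-1}}_t\big).$$

**Lemma 5.3.** $\mathcal R\le2T\eta_0+\mathbb E\,Y$.

The terms of the second sum vanish except when the plan changes. The error of Lemma 5.2 is therefore paid once per plan, whereas MPDP pays it at every step.

**Step 3: Tuning the budget.** The algorithm does as well as any fixed replanning period, up to a constant.

**Lemma 5.4.** *Let $1\le m\le k+1$ and $K>0$. Suppose that $x_t\le K$ for all $t$, and that $c(p,t)\le K$ whenever $0\le t-p<m$. Then $Y\le40KT/m$.*

Step 1 supplies $K$. Taking $m$ of order $h_j$ then gives the theorem.

## 6 Conclusion

We determined the minimax regret of non-stationary MDP with imperfect look-ahead, up to absolute constants, for all $\gamma\in[1/2,1]$. A bounded diameter suffices for a $1/k$ rate, and mixing adds exponential decay. For small $\gamma$ our two bounds differ by a factor $O(\gamma^{-7})$, which we have not closed. The sharp constants and the rate for a fixed number of states also remain open.

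## Appendix A: Accuracy of a Plan

**Proof of Lemma 5.1.** We may assume $N\ge2$. Let $U$ be the backward induction of length $N$, and let $\hat L_\ell$ be the Bellman operator of the forecast for stage $t+\ell$. Assumptions 1 and 3 give $\|\hat L_\ell V^*_{t+\ell+1}-V^*_{t+\ell}\|_\infty\le e_\ell$. Since $\hat L_\ell$ is non-expansive in span,
$$\operatorname{sp}(U_{t+\ell}-V^*_{t+\ell})\le\operatorname{sp}(U_{t+\ell+1}-V^*_{t+\ell+1})+2e_\ell .$$
The left side is at most $D$ at $\ell=N$, and hence at most $3D$ for every $\ell$. So $\operatorname{sp}(U_{t+\ell})\le4D$, and $N$ is admissible. ∎

**Proof of Lemma 5.2.** Admissibility and Assumption 1 give
$$\|Q^t_{t+\ell}-r_{t+\ell}-P_{t+\ell}U^t_{t+\ell+1}\|_\infty\le\eta_\ell\qquad(0\le\ell<n_t).\tag{4}$$
Let $\pi$ be greedy for plan $t$. Evaluating $Q^t_{t+\ell}-Q^*_{t+\ell}$ at the actions of $\pi^*$ and of $\pi$ yields
$$P^{\pi^*}_{t+\ell,1}z_{\ell+1}-\eta_\ell\ \le\ z_\ell\ \le\ P^\pi_{t+\ell,1}z_{\ell+1}+\eta_\ell.\tag{5}$$
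Iterate both inequalities $j\le n-i$ times. For any states $s,s'$,
$$z_i(s)-z_i(s')\le\big(P^\pi_{t+i,j}(\cdot|s)-P^{\pi^*}_{t+i,j}(\cdot|s')\big)z_{i+j}+2\sum_{\ell=i}^{i+j-1}\eta_\ell .$$
The first term on the right is at most $\operatorname{sp}(z_{i+j})$, and at most $\gamma\operatorname{sp}(z_{i+j})$ when $j=J$. Apply this to consecutive blocks of length $J$ starting at $i$, and then to the remaining shorter block. ∎

## Appendix B: The Observable Cost

**Proof of Lemma 5.3.** Put $W_t=U^{p_t}_t$ for $t<T$, $W_T=0$, and
$$F_t=r_t+P_tU^{p_t}_{t+1}-Q^{p_t}_t,\qquad G_t=W_{t+1}-U^{p_t}_{t+1}.$$
Then $G_{T-1}=0$, because the appended stages pay nothing. On every sample path,
$$r_t+P_tW_{t+1}=Q^{p_t}_t+F_t+P_tG_t\le W_t+\max F_t+\max G_t .$$
Backward induction gives, again on every path,
$$V_0^*(s_0)\le W_0(s_0)+\sum_t(\max F_t+\max G_t).$$

The learner's action satisfies $Q_t^{p_t}(s_t,a_t)=W_t(s_t)$, and $U^{p_t}_{t+1}$ is determined before $s_{t+1}$ is drawn. Hence
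$$\mathbb E\,r_t(s_t,a_t)=\mathbb E\big[W_t(s_t)-W_{t+1}(s_{t+1})+F_t(s_t,a_t)+G_t(s_{t+1})\big].$$
Summing over $t$ and subtracting from the previous inequality gives $\mathcal R\le\mathbb E\sum_t[\operatorname{sp}(F_t)+\operatorname{sp}(G_t)]$. Finally, $\operatorname{sp}(F_t)\le d(p_t,t)+2\eta_0$, because $\operatorname{sp}(U^{p_t}_{t+1})\le B$. ∎

**Proof of Lemma 5.4.** An *epoch* is a maximal interval on which one plan is used. The pair $(\lambda,\mu)$ is constant during an epoch. Consider an epoch $\{p,\dots,t-1\}$ that ends with a switch at time $t$. By the triangle inequality, its contribution to $Y$ is
$$\sum_{u=p}^{t-1}d(p,u)+\operatorname{sp}(U^p_t-U^t_t)\le c(p,t-1)+x_t\le\lambda\mu+x_t.\tag{6}$$
The last epoch has no switch, and contributes at most its budget $\lambda\mu$.

Choose powers of two $\mu^*\in(m/2,m]$ and $\lambda^*\in[K/\mu^*,2K/\mu^*)$. Then $\lambda^*\le4K/m$.

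We claim that the algorithm never passes $(\lambda^*,\mu^*)$. It cannot skip this pair, because $\lambda^*\mu^*\ge K\ge x_t$. An epoch that uses this pair and ends in a switch has length $t-p\ge m\ge\mu^*$. For such an epoch,
$$c(p,t-1)+x_t\le2\lambda^*\mu^*\le2\lambda^*(t-p),$$
so step 2(a) does not fire. This proves the claim.

Epochs that end in a switch without firing step 2(a) contribute at most $2\lambda^*$ per step, or $2\lambda^*T$ in total. By (6), an epoch that fires step 2(a) contributes at most the old budget plus the new budget. Counting the last epoch too, each pair is charged at most twice. The budgets of all pairs with $\lambda\le\lambda^*$ sum to at most $2\lambda^*\cdot2(k+1)\le4\lambda^*T$. Therefore $Y\le10\lambda^*T\le40KT/m$. ∎

## Appendix C: Proofs of the Upper Bounds

**Proof of Theorem 4.1.** For $1\le m\le n\le k+1$, define
$$\Gamma_{m,n}=D\gamma^{\lfloor(n-m)/J\rfloor}+\sum_{\ell<n}\gamma^{\lfloor(\ell-m)_+/J\rfloor}e_\ell .$$
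Then $\Gamma_{1,j+1}=b_j$ and $\Gamma_{m,n}\ge\sum_{\ell<m}e_\ell\ge me_0$.

*Lengths $n\le N$.* By Lemma 5.1, every plan has length at least $n$. We have $\eta_\ell\le4e_\ell$ and $\operatorname{sp}(z_n)\le B+D=5D$. Lemma 5.2 therefore gives, for every plan,
$$\operatorname{sp}(z_i)\le8\Gamma_{m,n}\qquad(0\le i\le m).$$
Comparing two plans through $V^*$, we obtain $x_t\le16\Gamma_{m,n}$. In the same way, $\operatorname{sp}(U^p_{t+1}-U^t_{t+1})\le16\Gamma_{m,n}$ for $0\le t-p<m$.

By (4) and Assumption 1, $d(p,u)\le2(\eta_{u-p}+\eta_0)\le16e_{u-p}$. So the hypotheses of Lemma 5.4 hold on every path with $K=32\Gamma_{m,n}$. Lemma 5.3 now gives
$$\mathcal R\le8Te_0+1280\,T\,\Gamma_{m,n}/m\le1288\,T\,\Gamma_{m,n}/m.\tag{7}$$
If all $\delta_\ell=0$ and $B=\infty$, then $n_t=k+1$, $\eta_\ell=e_\ell$ and $\operatorname{sp}(z_{k+1})\le D$. The same argument gives (7) for $n=k+1$.

*Lengths $n>N$.* In this case $D<\sum_{\ell\le N}e_\ell$. If $m\le N$, then
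$$D\gamma^{\lfloor(N-m)/J\rfloor}\le\sum_{\ell\le N}\gamma^{\lfloor(\ell-m)_+/J\rfloor}e_\ell,$$
so $\Gamma_{m,N}\le2\Gamma_{m,n}$. If $m>N$, the monotonicity of $e_\ell$ gives
$$\frac{\Gamma_{N,N}}N\le\frac2N\sum_{\ell\le N}e_\ell\le\frac4m\sum_{\ell<m}e_\ell\le\frac{4\Gamma_{m,n}}m .$$
Hence (7) holds for all $m\le n\le k+1$ after its constant is multiplied by $4$.

*Choice of $m$.* Let $n=j+1$. Taking $m=1$ gives $\mathcal R\le CTb_j$. This case does not use monotonicity of the errors.

If $\gamma=1$, taking $m=n$ gives $\Gamma_{m,n}/m=b_j/h_j$. If $\gamma<1$, put $q=\lfloor1/(1-\gamma)\rfloor$ and $m=\min\{n,qJ\}\ge h_j/2$. Each exponent in $\Gamma_{m,n}$ is at least the corresponding exponent in $\Gamma_{1,n}$ minus $q$. By (2),
$$\frac{\Gamma_{m,n}}m\le\frac{\gamma^{-q}b_j}m\le\frac{2\mathrm e\,b_j}{\gamma h_j}.$$
This proves both claims. ∎

**Proof of Proposition 4.5.** Condition on the history at the start $t$ of a block. By (4),
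$$V^*_t(s_t)-\mathbb E\Big[\sum_{u=t}^{t+m-1}r_u(s_u,a_u)+V^*_{t+m}(s_{t+m})\Big]\le\mathbb E\,z_m(s_{t+m})-z_0(s_t)+\sum_{\ell<m}\eta_\ell .$$
By (5), $z_0\ge\min z_m-\sum_{\ell<m}\eta_\ell$. The right side is thus at most $\operatorname{sp}(z_m)+2\sum_{\ell<m}\eta_\ell$. Apply Lemma 5.2 with $n=k+1$ and $\operatorname{sp}(z_{k+1})\le D$, and sum over the blocks. ∎

**Proof of Proposition 4.6.** Replace the pairs by lexicographically ordered triples $(\lambda,B,\mu)$, where
$$\lambda\in\{2^i/T:i\ge0\},\qquad B\in\{1,2,4,\dots,2^{\lceil\log_2(k+1)\rceil}\},$$
and $\mu$ is as before. Start at the first triple. When step 2(a) fires, move to the next triple and recompute plan $t$ with the new cap. Lemma 5.3 still holds, with $\eta_0=\epsilon_0$ for every cap.

Let $\rho$ be the minimum in (3). We may assume $\rho\le1$. Let $B^*$ be the least listed cap that is at least $\min\{4D,k+1\}$. Planned values lie in $[0,k+1]$, so all caps of at least $k+1$ give the same plans. Thus $B^*$ gives the same plans as the cap $4D'$ for some $D'\in[D,2D]$.

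Apply the proof of Theorem 4.1 with $D'$ in place of $D$. It provides $m$ and $K$ that satisfy the hypotheses of Lemma 5.4 for these plans, with $\epsilon_0\le K/m=O(\rho)$. Let $\mu^*\in(m/2,m]$ be a power of two, and let $\lambda^*$ be the least listed rate with $\lambda^*\mu^*\ge K$. Then $\lambda^*=O(\rho+1/T)$. As in Lemma 5.4, the triple $(\lambda^*,B^*,\mu^*)$ is never left.

Epochs that end in a switch without firing step 2(a) contribute at most $2\lambda^*T$ to $Y$. There are $O(\log^2(k+2)\log(2T))$ other epochs. Each contributes at most $\lambda\mu+2(k+1)=O(k+1)$. ∎

## Appendix D: Proof of Theorem 4.2

The learner will repeatedly have to guess a hidden sign. A wrong guess causes damage that is spread over time so as to stay within the forecast errors.

**Parameters.** Set $\epsilon_{k+1}=\delta_{k+1}=1$. Let $M\le k+1$ be the least index with $\sum_{\ell\le M}e_\ell\ge D$. Put
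$$(\alpha_\ell,\beta_\ell)=\tfrac12(\epsilon_\ell,\delta_\ell)\quad(\ell<M),\qquad(\alpha_M,\beta_M)=\tfrac\theta2(\epsilon_M,\delta_M).$$
Choose $\theta\in(0,1]$ so that the numbers $f_\ell=\alpha_\ell+D\beta_\ell$ sum to $D/2$. In particular, $\sum_\ell\beta_\ell\le1/2$. Define
$$\Lambda=\sum_{\ell=0}^M\gamma^{\lceil\ell/J\rceil}f_\ell,\qquad g_1=M+1+\lceil D\rceil,\qquad g_2=J\big(\lceil1/(1-\gamma)\rceil+1\big),$$
with $g_2=\infty$ if $\gamma=1$. Let $g=\min\{g_1,g_2\}$. We call multiples of $g$ *offer times* and multiples of $J$ *checkpoints*. Each offer time $t$ has an independent uniform sign $\xi_t\in\{+,-\}$.

**The MDP.** The actions are $+$ and $-$. The states are *idle*, *asleep*, *trap*, and tickets $(\ell,\sigma)$ with age $1\le\ell\le M$ and sign $\sigma$. The reward is one minus the loss described below.

- In *asleep*, the loss is $0$. The next state is *idle* at a checkpoint and *asleep* otherwise.
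- In *trap*, the loss is $1$. The next state is *idle* with probability $1/D$ and *trap* otherwise.
- In *idle* at an offer time, action $\sigma$ runs the ticket $(0,\sigma)$. At other times the loss is $0$ and the state stays *idle*.
- In $(\ell,\sigma)$, action $+$ runs the ticket. Action $-$ aborts it, with the same loss and transition as *trap*.

A ticket $(\ell,\sigma)$ at stage $u$ is *wrong* if $u-\ell$ is an offer time and $\sigma\ne\xi_{u-\ell}$. Running a wrong ticket has loss $\alpha_\ell$ and leads to *trap* with probability $\beta_\ell$. Running any other ticket has no loss and no such risk. If it does not enter the trap, a running ticket becomes $(\ell+1,\sigma)$, or *idle* when $\ell=M$.

Finally, at each checkpoint an independent *reset* occurs with probability $1-\gamma$. It overwrites the next state with *asleep*.

The forecast issued at time $t$ is the true model, except that no ticket issued at time $t$ or later is treated as wrong.

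**The assumptions hold.** At stage $t+\ell$, this forecast errs only on tickets of age $i\le\ell$. Its errors there are at most $\alpha_i\le\epsilon_\ell$ and $\beta_i\le\delta_\ell$. This gives Assumption 1.

Any $J$ consecutive stages contain exactly one checkpoint. From any state and under any policy, they end in *asleep* with probability at least $1-\gamma$. This gives Assumption 2.

A controller that knows the signs loses nothing from *idle* or *asleep*. These two states therefore maximize $V^*_t$, as do their successors under optimal play. From any other state, aborting and waiting reaches one of them in expected time at most $D$. So the diameter and $\operatorname{sp}(V_t^*)$ are both at most $D$.

**The learner is often idle.** Start in *idle*. We claim that, under any algorithm, the state at each offer time is *idle* with probability at least $\gamma/2$. Consider consecutive offer times $t$ and $t+g$.

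Suppose $g=g_1$. No ticket is held at times $t+M+1,\dots,t+g$. Draw in advance an independent trap-exit coin for every stage. With probability at least $1-1/\mathrm e$, one of the $\lceil D\rceil$ coins at stages $t+M+1,\dots,t+g-1$ succeeds. The state at time $t+g$ is then *idle* or *asleep*. Independently, with probability $\gamma$, the last checkpoint before $t+g$ has no reset, which rules out *asleep*.

Suppose $g=g_2$. Stages $t,\dots,t+g-1$ contain $\lceil1/(1-\gamma)\rceil+1$ checkpoints. With probability at least $(1-1/\mathrm e)\gamma$, the last of them has no reset and an earlier one has a reset. The state at time $t+g$ is then *idle*. This proves the claim.

**The cost of a wrong sign.** By (2),
$$\gamma^{\lceil i/J\rceil}\ge\gamma^2/\mathrm e\qquad(0\le i\le\tau).\tag{8}$$
Since $D\le\tau$, the expected loss from *trap* at any stage $u\le T-\lceil D\rceil$ is at least
$$\sum_{i=0}^{\lceil D\rceil-1}(1-1/D)^i\gamma^{\lceil i/J\rceil}\ge\frac{\gamma^2}{\mathrm e}\Big(1-\frac1{\mathrm e}\Big)D\ge w:=\frac{\gamma^2D}5 .$$

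Suppose a wrong ticket is taken at an offer time $t\le T-g_1$. Unless it is aborted earlier, it survives to age $\ell$ with probability at least $\gamma^{\lceil\ell/J\rceil}/2$. An optimal continuation can be taken deterministic and Markov, so it either aborts at a fixed age $i\in\{1,\dots,M\}$ or never aborts. In the first case its expected loss is at least
$$\frac12\sum_{\ell<i}\gamma^{\lceil\ell/J\rceil}(\alpha_\ell+\gamma\beta_\ell w)+\frac12\gamma^{\lceil i/J\rceil}w\ \ge\ \frac{\gamma^3}{10}\Big(\sum_{\ell<i}\gamma^{\lceil\ell/J\rceil}f_\ell+\gamma^{\lceil i/J\rceil}D\Big)\ \ge\ \frac{\gamma^3\Lambda}{10}.$$
The last step uses $\sum_{\ell\ge i}f_\ell\le D$. If it never aborts, the first sum runs over all $\ell\le M$ and gives the same bound on its own. The correct sign has optimal loss zero, so the wrong sign has gap $V_t^*-Q_t^*\ge\gamma^3\Lambda/10$.

**Summing the gaps.** Everything observed before the action at time $t$ depends on the signs only through $(\xi_u)_{u<t}$. An idle learner at an offer time is therefore wrong with probability $1/2$. Since $T\ge2g_1$, there are at least $T/(2g)$ offer times $t\le T-g_1$. All gaps in (1) are non-negative, so
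$$\mathbb E_\xi\,\mathcal R\ge\frac T{2g}\cdot\frac\gamma2\cdot\frac12\cdot\frac{\gamma^3\Lambda}{10}=\frac{\gamma^4T}{80}\cdot\frac\Lambda g .$$

If $M\ge D$, put $j=M-1\in\{0,\dots,k\}$. Since $\lceil\ell/J\rceil=\lfloor(\ell-1)/J\rfloor+1$ for $\ell\ge1$,
$$\Lambda\ge\frac\gamma2D\gamma^{\lfloor j/J\rfloor}\qquad\text{and}\qquad\Lambda\ge\frac\gamma2\sum_{\ell\le j}\gamma^{\lfloor(\ell-1)_+/J\rfloor}e_\ell .$$
Thus $\Lambda\ge\gamma b_j/4$. Also $g\le\min\{3M,3\tau\}=3h_j$, so $\Lambda/g\ge\gamma\Phi/12$.

If $M<D$, then (8) gives $\Lambda\ge\gamma^2D/(2\mathrm e)$, and $g\le2\lceil D\rceil\le4D$. So $\Lambda/g\ge\gamma^2/22\ge\gamma^2\Phi/22$.

In both cases $\mathbb E_\xi\,\mathcal R\ge\gamma^6T\Phi/1760$. Some fixed choice of signs has at least this regret. ∎

## Appendix E: Limits of Replanning at Every Step

MPDP with window $j$ uses, at every time $t$, the first action of the uncapped plan of length $j+1$.

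**Proof of Proposition 4.4.** Here $h_k=\tau$ and $\gamma^k\le\epsilon$, so $b_k\le3\tau\epsilon$. Theorem 4.1 gives the bound for LPDP.

Suppose $j\le\tau$. Apply Theorem 4.2 with look-ahead $j$ and exact forecasts. By (2), the corresponding $\Phi$ is at least $\gamma^\tau\ge1/6$. The regret is then $\Omega(T)$, which suffices because $\epsilon\tau\le1$.

Suppose $j>\tau$. Take states $\pm1$ and two actions. *Stay* pays $1/2$, and *switch* pays $1/2-\omega$, where $\omega=\gamma\epsilon\tau/2$. The next state is the intended one with probability $\gamma$ and is uniform otherwise. Always staying is optimal, and Assumptions 2 and 3 hold. The forecast at time $t$ adds $\epsilon$ to all rewards in state $\sigma_t=(-1)^t$ and subtracts $\epsilon$ from all rewards in state $-\sigma_t$.

The planned advantage of $\sigma_t$ with $i$ stages left satisfies
$$\Delta_0=0,\qquad\Delta_i=2\epsilon+\min\{\gamma\Delta_{i-1},\omega\},$$
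and is non-decreasing in $i$. If $\gamma\Delta_j\le\omega$, then $\Delta_j=2\epsilon\tau(1-\gamma^j)\ge\epsilon\tau$, which gives the contradiction $\gamma\Delta_j\ge2\omega$. Hence $\gamma\Delta_j>\omega$, and MPDP aims for $\sigma_t$ at every $t<T-j$. For $1\le t<T-j$, it therefore pays $\omega$ with probability at least $\gamma$. Its regret is at least $(T-j-1)\gamma\omega\ge T\epsilon\tau/16$. ∎

**Counter-example E.1 (uncapped plans).** Take states $\{0,1\}$ and actions *hold* and *cash*. Cashing in state $1$ pays $1$, and all other rewards are $0$. The next state is $1$ with probability $3/4$ after holding in state $1$, and with probability $1/4$ in every other case. Assumption 2 holds with $J=1$ and $\gamma=1/2$, and the diameter is at most $4$.

The difference $\Delta_t=V^*_t(1)-V^*_t(0)$ satisfies $\Delta_t=\max\{1,\Delta_{t+1}/2\}=1$ for $t<T$. Holding in state $1$ thus has gap at least $1/2$.

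Fix $n\ge1$ and let $k=2^n+n$. Let the forecasts be exact, except that at distances $\ell\ge n$ they show both states as absorbing. Assumption 1 holds with $\epsilon_\ell=0$ and $\delta_\ell=\mathbf 1\{\ell\ge n\}$, so the bound stated by Zhang et al. (2025) is $O(T2^{-n})$.

For $t<T-k$, however, the planned value difference is $2^n+1$ at stage $t+n$, and so it exceeds $2$ at stage $t+1$. MPDP therefore holds whenever it is in state $1$, which has probability at least $1/4$ for $t\ge1$. Its regret is at least $(T-k-1)/8$. For large $n$ and $T\ge2(k+1)$, this exceeds the stated bound. On the same instance, Theorem 4.1 gives LPDP regret $O(T2^{-n})$.
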